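# Additive Restricted Duals of $f$-Divergences: Classical Independence, Free Independence and Nothing Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting the convex dual of the KL divergence to probability measures turns it into the cumulant generating function, which is additive over independent sums. We ask which $f$-divergences have a restricted dual that is additive near zero when the summands may be coupled in any way, commutative or not. For $f$ analytic at $1$ with $f''(1)>0$ there are exactly three, up to scaling and skewing: $\chi^2$, KL and reverse KL. They correspond to uncorrelated, classically independent and freely independent summands. If the result need not be the law of a sum, the exponential divergence gives a further convolution of probability measures, whereas the Hellinger and Jensen–Shannon divergences give none.

## 1. Introduction

Ruderman et al. (2012) tightened the variational representation of an $f$-divergence by taking its convex dual over probability densities only. For the KL divergence this replaces $\mathbb E_Q[e^\phi]-1$ by $\ln\mathbb E_Q[e^\phi]$, as in the Donsker–Varadhan formula. The second expression is smaller, and it is also *additive* over independent summands. Most uses of it, from Chernoff bounds to the PAC-Bayes compression lemma, depend on additivity.

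The tightening works for every $f$. We ask when the additivity does. It would be too narrow to allow only classical independence, since each divergence might come with its own notion of independence. We therefore allow the summands to be operators, coupled in a way that may depend on $f$ and on their laws.

The restricted dual is, up to signs, the optimised certainty equivalent of Ben-Tal & Teboulle (2007), and Agrawal & Horel (2021) developed it as a generalised cumulant generating function. For reverse KL it is the integral of the $R$-transform of Voiculescu (1986). This formula is known in substance from the analysis of spherical integrals by Guionnet & Maïda (2005). Thus the sufficiency part of our classification is not new. Our contribution is the converse, together with the results of section 3.

Three earlier classifications are close to ours.

- Mu et al. (2024) describe the monotone statistics that are additive under classical independence. They fix the coupling in advance.
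- Cruz et al. (2026) show that $\mathbb I_f(P_1\otimes P_2,Q_1\otimes Q_2)$ is a function of the two marginal divergences exactly for power divergences and nonnegative combinations of KL and reverse KL. That is a property of the divergence rather than of its dual, and the answer differs from ours.
- Speicher (1997) classifies notions of independence that are given by a universal rule for mixed moments. We assume no such rule.

The main theorem is stated in the rest of this section, and its proof is completed in section 2. Section 3 considers convolutions that do not come from sums.

### 1.1. Restricted Duals and their Cumulants

Throughout, $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is convex, lower semi-continuous, finite on $(0,\infty)$ and real analytic near $1$, with $f(1)=0$ and $f''(1)>0$. Adding a multiple of $r-1$ to $f$ does not change the divergence between distributions, so we identify such generators.

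A *law* is a compactly supported probability measure on $\mathbb R$. Its moments are $M_N$, and $\beta_s:=\frac12(\delta_{-s}+\delta_s)$. If $\phi$ has law $\mu$ under $Q$, then conditioning on $\phi$ and using Jensen's inequality shows that the restricted dual $(\mathbb I^R_{f,Q})^\star(t\phi)$ equals

$$\Lambda_\mu(t):=\sup\Big\{\int \big(txr(x)-f(r(x))\big)\,d\mu(x)\ :\ r\ge0,\ \int r\,d\mu=1\Big\}.$$

Take $f'(1)=0$. Near $0$ write

$$f^\star(u)=u+\psi(u),\qquad \psi(u)=\sum_{N\ge2}a_N\frac{u^N}{N!},\qquad g:=\psi'.$$

Here $a_2=1/f''(1)$. For small $t$, the implicit function theorem gives an analytic $c=c_\mu(t)$ with $c_\mu(0)=0$ and

$$\int g(tx-c)\,d\mu(x)=0. \tag{1}$$

The density $r=1+g(tx-c)$ gives equality in the Fenchel–Young inequality, so it is optimal. Hence

$$\Lambda_\mu(t)=tM_1+\int\psi(tx-c)\,d\mu=:tM_1+\sum_{N\ge2}\kappa_N(\mu)\frac{t^N}{N!},\qquad \Lambda_\mu'(t)=\int xr\,d\mu. \tag{2}$$

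We call the $\kappa_N$ *cumulants*. They have three elementary properties.

**(P1)** The cumulant $\kappa_N$ is $a_NM_N$ plus a polynomial in $M_1,\dots,M_{N-1}$. It is multiplied by $s^N$ when $\mu$ is dilated by $s$. Solving (1) to first order gives

$$\sum_{N\ge2}\kappa_N\frac{t^N}{N!}=\int\psi(tx)\,d\mu-\frac1{2a_2}\Big(\int g(tx)\,d\mu\Big)^2+(\text{terms of degree}\ge3\text{ in the moments}). \tag{3}$$

In particular, $\kappa_2$ is $a_2$ times the variance. If no $a_N$ vanishes, the mean and cumulants determine the law.

**(P2)** Let $\ell$ be a linear functional on polynomials in $x$ with $\ell[1]=\ell[x]=0$. The derivative of $\Lambda_\mu(t)$, as the moments move in the direction $(\ell[x^N])_N$, is $\ell[\psi(tx-c_\mu(t))]$. The variation of $c$ drops out by (1). Such expressions are read coefficient by coefficient in $t$.

**(P3)** Replacing $\psi(u)$ by $A\psi(Bu)$, with $A>0$ and $B\ne0$, multiplies $\kappa_N$ by $AB^N$. It replaces $f(r)$, near $1$, by $Af(1+\theta(r-1))$ with $\theta=1/(AB)$.

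### 1.2. Additive Restricted Duals

We call a law $\eta$ an *$f$-sum* of $\mu$ and $\nu$ if

$$\Lambda_\eta(t)=\Lambda_\mu(t)+\Lambda_\nu(t)\quad\text{for all }t\text{ near }0. \tag{4}$$

Equivalently, means and cumulants add. We call $\eta$ *local* if

$$\operatorname{supp}\eta\subseteq\operatorname{supp}\mu+\operatorname{conv}(\operatorname{supp}\nu).$$

The *unrestricted* dual $tM_1+\int\psi(tx)\,d\mu$ is never additive in this local sense. For $\mu=\nu=\delta_1$ that would require $\psi(2t)=2\psi(t)$.

**Theorem 1.** *The following are equivalent.*

*(a) For all laws $\mu,\nu$ there are self-adjoint elements $X,Y$ of a unital $C^*$-algebra with a faithful state, having laws $\mu,\nu$, such that the law of $X+Y$ is an $f$-sum of $\mu$ and $\nu$.*

*(b) Every pair of finitely supported laws has a local $f$-sum.*

*(c) Near $r=1$, $f$ is a positive multiple of one of*

$$(r-1)^2,\qquad \tilde r\ln\tilde r,\qquad-\ln\tilde r,\qquad\text{where }\tilde r=1+\theta(r-1)\text{ and }\theta\neq0 .$$

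*In the first case, (4) says that means and variances add. In the second, the only $f$-sum is the classical convolution $\mu*\nu$. In the third, it is the free convolution $\mu\boxplus\nu$.*

Statement (a) allows every coupling of two bounded random variables, and every pair of Hermitian matrices with their spectral distributions. Statement (b) retains only the fact that adding a small variable moves the support by a small amount.

*Proof.* (a)⇒(b). For a faithful state, the support of the law of an element is its spectrum. The spectrum of $X+Y$ lies within distance $\|Y-y\|$ of the spectrum of $X+y$. Taking $y$ to be the midpoint of $\operatorname{conv}(\operatorname{supp}\nu)$ gives locality.

(c)⇒(a). By (P3) it suffices to treat

$$\psi(u)=u^2/2,\qquad \psi(u)=e^u-1-u,\qquad\psi(u)=-\ln(1-u)-u. \tag{5}$$

In the first case $\Lambda_\mu(t)=tM_1+t^2\operatorname{Var}(\mu)/2$, and in the second $\Lambda_\mu(t)=\ln\int e^{tx}d\mu$. Independent variables work for both.

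In the third case put $z=(1+c)/t$ and $G_\mu(z)=\int(z-x)^{-1}d\mu$. Equation (1) reads $G_\mu(z)=t$. Thus $z=1/t+R_\mu(t)$, where $R_\mu$ is the $R$-transform, and (2) gives

$$\Lambda'_\mu(t)=\int\frac{x\,d\mu}{t(z-x)}=z-\frac1t=R_\mu(t).$$

Since $R_{\mu\boxplus\nu}=R_\mu+R_\nu$ (Voiculescu, 1986), free elements of a tracial von Neumann algebra work. Uniqueness in the last two cases follows from (P1).

The implication (b)⇒(c) is proved in section 2. $\square$

**Corollary 2.** *Let $f$ be analytic on $(0,\infty)$, and write $P_\theta=\theta P+(1-\theta)Q$. Then (a) holds if and only if $\mathbb I_f(P,Q)$ is a positive multiple of*

$$\chi^2(P,Q),\qquad KL(P_\theta,Q)\qquad\text{or}\qquad KL(Q,P_\theta),\qquad\text{with }0<\theta\le1.$$

*Every pair of laws has a local $f$-sum satisfying (4) for all real $t$ if and only if $\mathbb I_f(P,Q)$ is a positive multiple of $KL(P,Q)$.*

*Proof.* In the last two cases of (c), $f''$ has a pole at $1-1/\theta$. This point must lie outside $(0,\infty)$, so $0<\theta\le1$. Analytic continuation gives the first claim.

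For the second claim, KL clearly has the property, and we exclude the other cases. Let $b=\max\operatorname{supp}\mu$. Taking $r$ to put almost all its mass near $b$ shows that $\Lambda_\mu(t)/t\to b$ as $t\to\infty$. So the right endpoints of the supports must add. This excludes free convolution, since two free projections of trace $1/4$ have a sum of norm $1+\sqrt3/2<2$.

In the other cases $f(0)<\infty$ and $f(r)/r\to\infty$. Then

$$\lim_{t\to\infty}\big(tb-\Lambda_\mu(t)\big)=d(\mu\{b\}),\qquad d(m):=mf(1/m)+(1-m)f(0),\quad d(0):=\infty .$$

The upper bound comes from concentrating $r$ on $b$. The lower bound comes from Jensen's inequality on $[b-\epsilon,b]$ and its complement, followed by $\epsilon\to0$. So the values of $d$ must add as well, and the same holds at the left endpoints.

For $\chi^2$ we have $d(m)=1/m-1$. With $\mu=\nu=\beta_1$, the law $\eta$ would have atoms of mass $1/3$ at $\pm2$. This is incompatible with $M_2(\eta)=2$.

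For $f=\tilde r\ln\tilde r$ we have $\eta=\mu*\nu$, so $d(m^2)=2d(m)$. As $m\to0$,

$$d(m)=\theta\ln(1/m)+\theta\ln\theta+(1-\theta)\ln(1-\theta)+o(1).$$

The constant term must vanish, so $\theta=1$. $\square$

## 2. Necessity via Small Perturbations

Assume (b), and assume that $\psi$ is not quadratic. We must show that it is a rescaling of one of the last two functions in (5). By (P3) we may take $a_2=1$. Let $k\ge1$ be the order of vanishing of $g'-1$ at $0$. Thus $a_{k+2}$ is the first nonzero coefficient after $a_2$.

**Lemma 3.** *The integer $k$ is odd, and $\psi$ is not a polynomial.*

*Proof.* For a centred law, (1) gives $c=O(t^{k+1})$. Hence $\kappa_{k+2}=a_{k+2}M_{k+2}$. An $f$-sum of $\beta_1$ with itself therefore has $M_2=M_{k+2}=2$. For even $k$ this contradicts Jensen's inequality.

Suppose that $\psi$ is a polynomial of degree $d\ge3$. Let $\eta$ be a local $f$-sum of two copies of $(1-\epsilon)\delta_0+\epsilon\delta_1$. It is supported in $[0,2]$ and has mean $2\epsilon$, so all its moments are $O(\epsilon)$. By (3), both $M_2(\eta)$ and $M_d(\eta)$ equal $2\epsilon+O(\epsilon^2)$.

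The first and $(d-1)$-th moments of the probability measure $x\,d\eta/(2\epsilon)$ thus tend to $1$. By strict convexity of $x^{d-1}$ on $[0,2]$, this measure tends to $\delta_1$. Hence $M_{d-1}(\eta)=2\epsilon+o(\epsilon)$.

For each of the three laws, the coefficient of $t^{2d-2}$ in (3) is a fixed nonzero multiple of $M_{d-1}^2$, plus $O(\epsilon^3)$. Additivity now gives $4\epsilon^2=2\epsilon^2+o(\epsilon^2)$, which is false. $\square$

### 2.1. A Linear Relation

The next lemma is the main use of locality. Adding a small coin to $\mu$ must act, to leading order, like a second-order differential operator on the atoms of $\mu$.

**Lemma 4.** *Let $\mu$ have finite support $S$. Suppose that no other law on $S$ has the same mean and cumulants. Then there are a functional*

$$\ell[h]=\sum_{y\in S}\sum_{j=0}^2\ell_{y,j}h^{(j)}(y)$$

*and a number $\tau$, not both zero, such that $\ell[1]=\ell[x]=0$ and*

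$$\ell[\psi(tx-c_\mu(t))]=\tau t^2/2. \tag{6}$$

*Proof.* Let $\eta_s$ be a local $f$-sum of $\mu$ and $\beta_s$. It is supported within distance $s$ of $S$. Every weak limit as $s\to0$ is a law on $S$ with the mean and cumulants of $\mu$. Hence $\eta_s\to\mu$.

For a polynomial $h$, let $\bar h$ be its remainder modulo $\prod_{y\in S}(x-y)^3$. Put

$$\ell_s[h]=\int\bar h\,d(\eta_s-\mu).$$

This functional has the stated form, vanishes on $1$ and $x$, and tends to $0$. Since $h-\bar h$ vanishes to third order on $S$,

$$M_N(\eta_s)-M_N(\mu)=\ell_s[x^N]+O(s^3).$$

We also have $\kappa_2(\beta_s)=s^2$, and $\kappa_N(\beta_s)=O(s^3)$ for $N\ge3$. So (P2) gives, for each coefficient in $t$,

$$\ell_s[\psi(tx-c_\mu(t))]=s^2t^2/2+O(s^3+\|\ell_s\|^2),$$

where $\|\cdot\|$ is any norm on the finite-dimensional space of such functionals. Divide by $\|\ell_s\|+s^2$, and take a subsequence along which $(\ell_s,s^2)/(\|\ell_s\|+s^2)$ converges. $\square$

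We apply this to laws with rare atoms. Fix distinct $x_1,\dots,x_m>0$, and let $W$ be the span of the $3m+1$ power series

$$t^2,\qquad t^j\psi^{(j)}(x_it)\quad(1\le i\le m,\ 0\le j\le2). \tag{7}$$

These series are linearly independent. Indeed, for $N\ge3$ the coefficient of $t^N/N!$ in a linear combination is $a_N\sum_i\Pi_i(N)x_i^N$, with polynomials $\Pi_i$ of degree at most $2$. Infinitely many $a_N$ are nonzero. The sum can vanish for infinitely many $N$ only if all the $\Pi_i$ vanish.

Choose weights $\lambda_i>0$ that sum to $1$, and put

$$\mu_\epsilon=(1-\epsilon)\delta_0+\epsilon\sum_i\lambda_i\delta_{x_i},\qquad c=c_{\mu_\epsilon}(t).$$

The Taylor coefficients of $c$ are polynomials in $\epsilon$, and

$$c=\epsilon\sum_i\lambda_ig(x_it)+O(\epsilon^2).$$

Define $\psi_c(u):=\psi(u-c)-\psi(-c)-ug(-c)$. Its derivatives are taken in $u$.

**Lemma 5.** *There are rational functions $b$ and $b_{ij}$, regular at $0$, such that*

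$$\frac{t^2\big(1-g'(-c)\big)}{2\epsilon^{k}}=b(\epsilon)t^2+\sum_{i,j}b_{ij}(\epsilon)\,t^j\psi_c^{(j)}(x_it). \tag{8}$$

*Moreover, $t^2g(x_{i_1}t)\cdots g(x_{i_k}t)\in W$ for all $i_1,\dots,i_k$.*

*Proof.* We first check the hypothesis of Lemma 4. Parametrise the laws on $\{0,x_1,\dots,x_m\}$ by their masses $w_i$ at $x_i$. The map from $w$ to the cumulants has differential $w\mapsto(a_N\sum_iw_ix_i^N)_N$ at $0$. This is injective, so the map is injective near $0$. A law on this set with small mean has small $w$. Hence Lemma 4 applies to $\mu_\epsilon$ for small $\epsilon$.

Since $\ell$ vanishes on affine functions, we may replace $\psi(tx-c)$ by $\psi_c(tx)$ in (6). The latter vanishes at $x=0$, together with its first derivative. We obtain a linear relation among

$$t^2,\qquad t^j\psi_c^{(j)}(x_it),\qquad t^2g'(-c).$$

The relation is nontrivial. Otherwise $\tau=0$ and $\ell$ would involve only $h(0)$ and $h'(0)$, so $\ell[1]=\ell[x]=0$ would force $\ell=0$.

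At $\epsilon=0$ the first $3m+1$ of these series are the series (7). They are therefore independent for small $\epsilon$, and the last series is a combination of them. This gives (8). Its left side has Taylor coefficients that are polynomials in $\epsilon$. Cramer's rule, applied to $3m+1$ coefficients on which (7) is independent, shows that $b$ and $b_{ij}$ are rational and regular at $0$.

Setting $\epsilon=0$ gives $t^2(\sum_i\lambda_ig(x_it))^k\in W$. By homogeneity this holds for all positive $\lambda_i$. Comparing coefficients in $\lambda$ gives the last assertion. $\square$

### 2.2. Excluding a Vanishing Third Derivative

**Lemma 6.** *We have $k=1$.*

*Proof.* Otherwise $k\ge3$ by Lemma 3. Lemma 5 with the single atom $1$ gives constants such that

$$t^2g^k=A\psi+Btg+Ct^2g'+Et^2. \tag{9}$$

Suppose that $g$ has finite radius of convergence $R$. Use Lemma 5 with four distinct atoms $x_1,\dots,x_4\in(0,\frac12)$ and with $x_5=1$. The four series $t^2g(t)g(x_1t)^{k-2}g(x_it)$, $i\le4$, lie in $W$. Some nontrivial combination of them has no component along the three basis elements belonging to $x_5$. Thus

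$$t^2g(t)\,g(x_1t)^{k-2}\sum_{i\le4}e_ig(x_it)$$

extends analytically to $|t|<2R$. The sum is not identically zero, because $g$ has infinitely many nonzero coefficients.

It follows that $g$ is meromorphic in $|t|<2R$. It must then have a pole on $|t|=R$, say of order $j$. Approach this pole along a radius. The left side of (9) blows up with order $kj$, and the right side with order at most $j+1$. This is impossible for $k\ge3$.

Hence $g$ is entire. We finish with Borel's classical growth argument. Write $\|g\|_y=\max_{|t|=y}|g(t)|$ and $y'=y+1/\|g\|_y$. Cauchy's estimate gives $\|g'\|_y\le\|g\|_y\|g\|_{y'}$, and also $\|\psi\|_y\le y\|g\|_y$. For large $y$, (9) yields

$$\|g\|_y^{k-1}\le C'\|g\|_{y'},$$

and hence $\|g\|_{y'}\ge2\|g\|_y$. Iterating $y\mapsto y'$ gives a bounded sequence of radii along which $\|g\|_y$ is unbounded. This is a contradiction. $\square$

### 2.3. The Two Remaining Solutions

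By (P3) we may now take $a_2=a_3=1$. We expand (8) in $\epsilon$ for the single atom $x_1=1$. Equation (1) gives

$$c=\epsilon g+\epsilon^2g\,(1-g'+g/2)+O(\epsilon^3),$$

where $g=g(t)$. The left side of (8) is therefore

$$\frac{t^2g}2+\epsilon\,\frac{t^2g}{2}\Big(1-g'+\frac{1-a_4}2g\Big)+O(\epsilon^2).$$

On the right side we use

$$\psi_c(u)=\psi(u)-\epsilon\,g(t)\,(g(u)-u)+O(\epsilon^2).$$

Let $D=t\,d/dt$, and write $\sum_jb_{1j}(0)\,t^j(d/dt)^j=\Pi(D)$. Here $\Pi$ is a polynomial of degree at most $2$.

The terms of order $\epsilon^0$ give

$$\Pi(N)\,a_N=\binom N2a_{N-1}\qquad(N\ge3). \tag{10}$$

By induction, no $a_N$ with $N\ge2$ and no $\Pi(N)$ with $N\ge3$ vanishes. Also $\Pi(3)=3$.

The terms of order $\epsilon^1$ give

$$gH\in W,\qquad H:=\Pi(D)(g-t)+\frac{t^2}2(1-g')+\frac{1-a_4}4t^2g. \tag{11}$$

By (10), for $N\ge3$ the coefficient of $t^N/N!$ in $H$ is $a_N\varrho(N)$, where

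$$\varrho(N)=\binom{N+1}2\frac{\Pi(N)}{\Pi(N+1)}-\binom N2+\frac{1-a_4}2\,\Pi(N).$$

**Case 1: $\Pi$ has degree $2$.** Let its leading coefficient be $\sigma/2$. Then $a_N/a_{N-1}\to1/\sigma$, so all the series above are entire.

We use the following elementary fact. If real numbers $e_N$ eventually have one sign and $|e_N|^{1/N}\to1$, then $|\sum_Ne_NT^N/N!|=e^{T+o(T)}$ as $T\to+\infty$.

Put $t=\sigma T$. Then $|g|=e^{T+o(T)}$, and every element of $W$ is bounded by $e^{T+o(T)}$. If the rational function $\varrho$ were not identically zero, we would also have $|H|=e^{T+o(T)}$. This would contradict (11). So $\varrho\equiv0$.

Since $\varrho(N)=\frac14(1-a_4)\sigma N^2+O(N)$, we get $a_4=1$. The equation $\varrho=0$ then says that $\Pi(N)/\binom N2$ is constant, and the constant is $1$ because $\Pi(3)=3$. By (10), every $a_N$ equals $1$. Thus $\psi(u)=e^u-1-u$.

**Case 2: $\Pi(N)=3+q(N-3)$ for some real $q$.** Apply Lemma 4 to $\beta_1$, which is determined among laws on $\{-1,1\}$ by its mean. No $a_N$ vanishes, so by (P1) and (P2), $\tau=0$ would force $\ell=0$. We may therefore take $\tau=1$, which gives $\ell[x^2]=1$.

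For a symmetric law, write $E_j=\int\psi^{(j)}(tx)\,d\mu$. Then $E_1=O(t^2)$, and (1) and (2) give

$$\Lambda=E_0-\frac{E_1^2}{2E_2}-\frac{E_1^3}6+O(t^8).$$

Hence

$$\kappa_4=a_4M_4-3M_2^2,\qquad \kappa_6=a_6M_6-15a_5M_2M_4+(45a_4-15)M_2^3 .$$

Even cumulants are unchanged when all odd moments change sign. Their derivatives in the odd moments therefore vanish at $\beta_1$. So (6) gives

$$a_4\ell[x^4]=6,\qquad a_6\ell[x^6]=15a_5\big(1+\ell[x^4]\big)-135a_4+45 .$$

Using (10), we obtain

$$\ell[x^4]=\Pi(4),\qquad \ell[x^6]=\Pi(6)\Big(1+\Pi(4)-\frac{\Pi(5)\,(18-\Pi(4))}{20}\Big).$$

The functional $\ell$ involves at most two derivatives at $\pm1$. Consequently

$$0=\ell[(x^2-1)^3]=\ell[x^6]-3\ell[x^4]+3=\tfrac3{20}(q-1)(2q^2-3q+5).$$

The quadratic factor has no real root, so $q=1$. Now (10) gives $a_N=(N-1)!/2^{N-2}$, that is,

$$\psi(u)=4\big(-\ln(1-u/2)-u/2\big).$$

Undoing the normalisation with (P3) proves (b)⇒(c), and completes the proof of Theorem 1. $\square$

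## 3. Examples without Locality

We now drop locality and ask only whether $f$-sums exist. This admits at least one further divergence, but not the most commonly used ones.

### 3.1. The Exponential Divergence

**Theorem 7.** *For $f(r)=e^{r-1}-r$, every pair of laws has a unique $f$-sum.*

We use two standard facts about the upper half-plane $\mathbb C^+$.

- An analytic map $G:\mathbb C^+\to-\mathbb C^+$ with a convergent real expansion $1/z+O(z^{-2})$ at infinity is the Cauchy transform of a law. Every Cauchy transform of a law satisfies $\operatorname{Im}(1/G(z))\ge\operatorname{Im}z$.
- Let $F_1,F_2,F$ be the reciprocal Cauchy transforms of two laws and of their free convolution. There are analytic maps $\omega_1,\omega_2:\mathbb C^+\to\mathbb C^+$ with $F=F_1\circ\omega_1=F_2\circ\omega_2=\omega_1+\omega_2-z$ (Biane, 1998; Belinschi & Bercovici, 2007).

*Proof.* Here $g(u)=\ln(1+u)$. No $a_N$ vanishes, which gives uniqueness.

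Let $F_\mu(z)=\exp\int\ln(z-x)\,d\mu$. It is analytic near infinity, with $F_\mu(z)=z+O(1)$. Let $K_\mu$ be its inverse there. With $w=-1/t$ and $z=(c-1)/t$, equation (1) reads $F_\mu(z)=w$. Thus

$$c_\mu(t)/t=K_\mu(w)-w.$$

Since $\psi(u)=(1+u)g(u)-u$, equations (1) and (2) also give

$$c_\mu(t)=tM_1+\Lambda_\mu(t)-t\Lambda'_\mu(t)=tM_1-\sum_{N\ge2}(N-1)\kappa_N\frac{t^N}{N!}.$$

It therefore suffices to find a law $\eta$ with $K_\eta(w)=K_\mu(w)+K_\nu(w)-w$.

The function $F_\mu$ maps $\mathbb C^+$ into itself. So it is the reciprocal Cauchy transform of a law $\hat\mu$, known as the Markov–Krein transform of $\mu$ (Kerov, 1998). Let $F$ be the reciprocal Cauchy transform of $\hat\mu\boxplus\hat\nu$. By additivity of the $R$-transform, its inverse near infinity is $K_\mu+K_\nu-w$.

Put $C=F'/F$, and note that $F_\mu'/F_\mu=G_\mu$. Differentiating the subordination relations gives

$$C=G_\mu(\omega_1)\,\omega_1'=G_\nu(\omega_2)\,\omega_2',\qquad CF=\omega_1'+\omega_2'-1.$$

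Therefore

$$C\cdot\Big(\frac1{G_\mu(\omega_1)}+\frac1{G_\nu(\omega_2)}-F\Big)=1. \tag{12}$$

The bracket has imaginary part at least $\operatorname{Im}(\omega_1+\omega_2-F)=\operatorname{Im}z>0$. Hence $C$ maps $\mathbb C^+$ into $-\mathbb C^+$, and so it is the Cauchy transform of a law $\eta$. The functions $F_\eta$ and $F$ have the same logarithmic derivative, and both are $z+O(1)$ at infinity. So $F_\eta=F$. $\square$

This operation is free convolution conjugated by the Markov–Krein transform. Formula (12) has the form of a conditionally free convolution (Bożejko et al., 1996). Conjugating *classical* convolution by Markov–Krein transforms instead gives the high-temperature convolutions, whose positivity was proved by Mergny (2026).

Under the central limit scaling, only $\kappa_2$ survives. At unit variance this gives $K(w)=w+1/(2w)$ and $G(z)=(z^2-2)^{-1/2}$, so the limit is the arcsine law. Table 1 compares the three convolutions. Its last row follows from $F_{\beta_1}(z)=\sqrt{z^2-1}$, which gives $F(z)=(z+2\sqrt{z^2-3})/3$.

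*Table 1. Three convolutions defined by restricted duals.*

| Divergence | $f$-sum of $\beta_1$ and $\beta_1$ | Its $M_4$ | Central limit |
|---|---|---|---|
| KL | $\frac14\delta_{-2}+\frac12\delta_0+\frac14\delta_2$ | 8 | Gaussian |
| Reverse KL | density $1/(\pi\sqrt{4-x^2})$ on $(-2,2)$ | 6 | Semicircle |
| Exponential | density $2/(\pi(4-x^2)\sqrt{3-x^2})$ on $(-\sqrt3,\sqrt3)$ | 5 | Arcsine |

### 3.2. Divergences with No Convolution

The power divergences have $f_\alpha(r)=(r^\alpha-1)/(\alpha(\alpha-1))$. The case $\alpha=\frac12$ is the Hellinger divergence. Their cumulants come from inverting a power of a generalised Cauchy–Stieltjes transform, an inversion considered by Demni (2009).

**Proposition 8.** *For $f_\alpha$ with $\alpha\in(0,3)\setminus\{1,2\}$, and for the Jensen–Shannon divergence, some pair of two-point laws has no $f$-sum at all.*

*Proof.* Suppose that all such pairs have $f$-sums.

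*The range $2<\alpha<3$.* For $f_\alpha$ we have $a_2=1$, $a_3=2-\alpha$ and $a_4=(2-\alpha)(3-2\alpha)$. For centred laws, $\kappa_4=a_4M_4-3a_3^2M_2^2$. An $f$-sum of $\beta_1$ with itself would have

$$M_2=2,\qquad M_4=2+\frac{6(\alpha-2)}{2\alpha-3}<4,$$

which is impossible.

*A positive functional.* In the remaining cases, let $\mu$ be a two-point law and let $\eta_s$ be an $f$-sum of $\mu$ and $\beta_s$. If no $a_N$ vanishes, (P1) shows that

$$\ell[h]=\lim_{s\to0}s^{-2}\int h\,d(\eta_s-\mu)$$

exists for every polynomial $h$. By (P2) it satisfies (6) with $\tau=a_2$. Moreover, $\ell[h]\ge0$ whenever $h\ge0$ vanishes on $\operatorname{supp}\mu$.

*Jensen–Shannon.* Here $1+g(u)=e^u/(2-e^u)$. All the $a_N$ are positive, and $(a_2,\dots,a_6)=(2,6,26,150,1082)$. Take $\mu=(1-\epsilon)\delta_0+\epsilon\delta_1$. Linearising (3) gives

$$\ell[x^N]=\epsilon\binom N2\frac{a_3a_{N-1}}{a_2a_N}+O(\epsilon^2)\qquad(N\ge3).$$

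Thus, as $\epsilon\to0$,

$$\epsilon^{-1}\ell[x^4(1-x)^2]\to\frac{54}{13}-\frac{52}5+\frac{3375}{541}<0,$$

which is a contradiction.

*The range $0<\alpha<2$.* Put $p=1/(1-\alpha)$, so that $|p|>1$ and $1+g(u)=(1-u/p)^{-p}$. Take $\mu=\beta_1$, and set

$$z=(p+c)/t,\qquad\Gamma(z)=\int(1-x/z)^{-p}\,d\beta_1.$$

Equation (1) reads $\Gamma(z)=(tz/p)^p$. Equation (6) becomes

$$\ell\big[(1-x/z)^{1-p}\big]=\frac{p(p-1)}{2z^2}\,\Gamma(z)^{1+1/p}\qquad\text{near }z=\infty. \tag{13}$$

We claim that the left side extends analytically to $\mathbb C^+$. If $p$ is a negative integer, then $\psi$ is a polynomial of degree $1-p$, with $a_2,\dots,a_{1-p}$ nonzero. The derivation of (13) then needs $\ell$ only up to that degree, and the left side is a polynomial in $1/z$.

Otherwise no $a_N$ vanishes. By Hamburger's theorem, $h\mapsto\ell[(x^2-1)^2h]$ is integration against a positive measure. Convergence of (13) bounds its moments exponentially, so it has compact support. Subtracting from $(1-x/z)^{1-p}$ its cubic Hermite interpolant at $x=\pm1$ now gives the extension.

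On the other hand,

$$\Gamma(iy)=(1+y^{-2})^{-p/2}\cos\big(p\arctan(1/y)\big).$$

As $y$ decreases from $\infty$, this first vanishes at $y=\cot(\pi/(2|p|))>0$, and the zero is simple. The right side of (13) vanishes there to the non-integer order $1+1/p$. This contradicts analyticity. $\square$

## 4. Summary and Discussion

We have determined, among generators that are analytic and nondegenerate at $1$, when the restricted dual is additive over sums. Apart from $\chi^2$, which sees only means and variances, the two directions of the KL divergence and their skewed versions are the only solutions. They select classical and free independence respectively. The converse needs no algebraic axioms about independence, only the inclusion of supports that every sum satisfies.

Two questions remain open here. First, our proof uses analyticity, so it does not cover generators such as that of the variational divergence. Second, we have not classified the divergences that admit $f$-sums without locality. Theorem 7 shows that this class is strictly larger. Within the power family, the ranges $\alpha<0$ and $\alpha\ge3$ are unresolved. A positive answer for $\alpha<0$ would give a continuous family of convolutions with free convolution as its limit at $\alpha=0$.
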